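# TIME–MEMORY TRADEOFF FOR RECURSIVE SAMPLING OF STREAMING DATA WITH A GENERIC MATRIX OR BASIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed $m\times n$ matrix is to be applied, without delay, to every length-$n$ window of a stream. The work is done by linear straight-line programs that carry $S$ numbers from one window to the next. For almost every matrix, the optimal cost is $(1+o(1))\,m^2n/S$ operations per window, provided that $m\gg\log n$ and $m\ll S\ll mn/\log^2 n$. Such a matrix needs at least $m\log n$ multiplications per window, whatever the memory. For almost every orthonormal basis, updating the window's coefficients costs $\Theta(n^3/S)$ when $n\le S\le n^2/\log^2 n$. For a random orthonormal basis and $n\le S\le n^2/\log^3 n$, allowing a relative error $\varepsilon\le1/24$ multiplies this cost by $\Theta(\log(1/\varepsilon)/\log(n/\varepsilon))$, with high probability.

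## FIELD

[0001] This paper concerns the arithmetic cost of sampling and transforming a data stream over overlapping windows. It gives matching upper and lower bounds on what recursion can save when the matrix has no special structure.

## BACKGROUND

[0002] Consecutive windows of a stream share all but one sample. Freris, Öçal and Vetterli [FOV15] use this overlap in two update rules.

- By rotating the columns of an $m\times n$ sensing matrix along with the window, they update the measurements in $O(m)$ operations instead of $O(mn)$.
- They update the coefficients of the window in a fixed orthonormal basis. This costs $O(n)$ for the Fourier basis and $O(n^2)$ in general (their equations (11)–(12) and paragraph 107).

We ask how far the general $O(n^2)$ can be lowered, and how much of the first saving survives if the matrix is not rotated.

[0003] Both questions concern a bank of filters fed by one stream. Fast block filtering is classical [Win80, Vet88]. Zero-delay convolution [FS74, Gar95] costs $O(\log^2n)$ per filter and sample, and van der Hoeven [vdH14] lowers this further. Applied row by row, it makes any sliding transform fast, but uses memory of order $n^2$; see also [Stö21]. Agarwal et al. [ACD24] run one filter in $O((n\log n)/K+K)$ operations per sample with a cache of size $K$. For $m$ filters and memory $S\ge m$, this gives $O((m^2n\log n)/S+S)$.

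[0004] The lower bounds known to us track information about the samples. Tompa [Tom80] and Abrahamson [Abr91] prove time–space tradeoffs for convolution of order $n/S$ per output. These become trivial once the memory can hold a window. Clifford and Jalsenius [CJ11] prove a logarithmic cell-probe bound for one online filter. Andersson and Yehudayoff [AY25] bound space alone. None of these excludes updating every basis in $O(n)$ operations with a suitable memory.

[0005] Our arguments track information about the matrix. For a single computation, measuring that information by transcendence degree goes back to Motzkin and Belaga [BCS97, Ch. 5]. The new step is to determine how often a streaming algorithm must use the same information again.

## SUMMARY OF THE RESULTS

[0006] Let $T_{\mathbf A}(S)$ be the least average number of operations per window among linear schemes with memory $S$. Let $M_{\mathbf A}(S)$ be the corresponding number of multiplications when those by algebraic constants are free. The model is defined in [0010]. Put $H_n=1+\frac12+\dots+\frac1n$.

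**Theorem 1 (Generic matrix).** *Let $n\ge2$, and let $\mathbf A\in\mathbb R^{m\times n}$ have algebraically independent entries, as a Gaussian matrix does almost surely. For every $S\ge0$,*

$$\max\Big\{mH_n,\ \frac{m^2n}{2S+m}\Big\}\le M_{\mathbf A}(S)\le m(\log_2n+3)+\frac{3m^2n}{2S+m}.$$

*If $n\to\infty$ with $m/\log n\to\infty$, $S/m\to\infty$ and $S=o(mn/\log^2n)$, then*

$$M_{\mathbf A}(S)=\Big(\frac12+o(1)\Big)\frac{m^2n}{S},\qquad T_{\mathbf A}(S)=(1+o(1))\frac{m^2n}{S}.$$

**Theorem 2 (Generic orthonormal basis).** *Let $n\ge2$. For Haar-almost every orthogonal $\mathbf A\in\mathbb R^{n\times n}$,*

$$M_{\mathbf A}(S)=\Theta\Big(n\log n+\frac{n^3}{S+n}\Big)\quad\text{for all }S,$$

$$T_{\mathbf A}(S)=\Theta\Big(\frac{n^3}{S+n}\Big)\quad\text{for }S\le \frac{n^2}{\log^2n}.$$

**Theorem 3 (Approximate updates).** *Let $n$ be sufficiently large, $n\le S\le n^2/\log^3n$ and $0<\varepsilon\le1/24$. Put $\lambda=\log(1/\varepsilon)/\log(n/\varepsilon)$.*

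*(a) Every orthogonal $n\times n$ matrix has an $\varepsilon$-accurate linear scheme with memory $S$ and $O(\lambda n^3/S)$ operations per window.*

*(b) For a Haar-random orthogonal matrix, with probability at least $1-\varepsilon^{n^2/128}$, every such scheme uses $\Omega(\lambda n^3/S)$ operations per window.*

All implied constants are absolute.

[0007] The $O(n^2)$ basis update of [FOV15] is therefore optimal, for almost every basis, at its own memory size $O(n)$. More memory helps in inverse proportion, but no amount of it yields the $O(n)$ cost of the Fourier basis.

The rotation of the sensing matrix is also necessary. With rotation, memory $m$ and $m$ multiplications suffice. A fixed Gaussian matrix needs at least $mn/3$ multiplications with the same memory.

## DETAILED DESCRIPTION

### Notation and definitions

[0008] Matrices and vectors are written in boldface, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural unless a base is shown. The field of real algebraic numbers is denoted by $\mathbb F$.

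[0009] The stream is $x_0,x_1,\dots$, with $x_t=0$ for $t<0$. Write $\mathbf A=[\mathbf h_{n-1}\ \cdots\ \mathbf h_0]$, and set $\mathbf h_s=\mathbf 0$ for all other $s$. The output for the window ending at time $t$ is

$$\mathbf y_t=\sum_{s=0}^{n-1}\mathbf h_s\,x_{t-s}.$$

For coefficients in an orthonormal basis $\boldsymbol\Phi$, take $\mathbf A=\boldsymbol\Phi^{\mathsf T}$.

[0010] A *scheme with memory $S$* is a sequence of straight-line programs, one for each step $t$. Step $t$ may read any of $x_0,\dots,x_t$, together with at most $S$ real values handed over by step $t-1$. It must output $\mathbf y_t$.

The programs and their real constants may depend on $\mathbf A$ and $t$ in any way. Past samples, constants and scratch space within a step are not charged to $S$.

A scheme is *linear* if it uses only additions, subtractions and multiplications by constants. A multiplication is *essential* if its constant is not in $\mathbb F$. A cost per window is the $\liminf$ of the average cost of the first $N$ steps. The quantities $T_{\mathbf A}(S)$ and $M_{\mathbf A}(S)$ are infima over linear schemes, counting all operations and essential multiplications respectively.

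[0011] A linear scheme is *$\varepsilon$-accurate* if at every step it outputs $\mathbf y_t+\mathbf E_t\mathbf x$, where $\mathbf x$ is the stream and $\|\mathbf E_t\|_F\le\varepsilon\|\mathbf A\|_F$. For white input, this means a relative root-mean-square error of at most $\varepsilon$ on each full window.

[0012] Let $\mathbb F_s$ be the field generated over $\mathbb F$ by the entries of $\mathbf h_0,\dots,\mathbf h_{s-1}$. Put

$$e_\ell=\operatorname{trdeg}(\mathbb F_\ell/\mathbb F_{\ell-1}),\qquad D=e_1+\dots+e_n.$$

For a linear scheme, $p_t$ is the number of essential multiplications in step $t$, and $K_t$ is the set of their constants.

### Known results used

[0013] **Hankel products.** Let $N=p+q-1$ and $\mathbf V=(2^{\nu k})_{0\le\nu,k<N}$. For $\mathbf f\in\mathbb R^N$, and $\mathbf g\in\mathbb R^q$ padded with zeros,

$$\sum_{j<q}f_{i+j}\,g_j=\sum_{\nu<N}2^{\nu i}\,(\mathbf V^{-1}\mathbf f)_\nu\,(\mathbf V\mathbf g)_\nu,\qquad 0\le i<p. \tag{1}$$

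This is Winograd's algorithm with $N$ products [Win80]. To check it, substitute $f_k=\sum_\nu2^{\nu k}(\mathbf V^{-1}\mathbf f)_\nu$ on the left. The maps $\mathbf V$ and $\mathbf V^{-1}$ are evaluation and interpolation on a geometric progression. With the FFT, each takes $O(N\log N)$ linear operations with constants in $\mathbb F$ [BS05].

[0014] **Sign patterns.** A list of $k$ real polynomials of degree at most $\Delta$ in $p$ variables takes at most $(O(k\Delta))^p$ sign patterns in $\{-,0,+\}^k$. This is the bound of Warren and of Pollack and Roy [Mat02, Theorem 6.2.1].

### Recursive sampling with limited memory

[0015] The scheme has three parameters: a block length $L$, a piece length $w$ with $L\le w\le n$, and a number of groups $G$. It caches the effect of past samples on future outputs, as in [ACD24], and handles new samples by the halving recursion of [FS74]. Two further features produce the optimal constant. Rows in a group share their transforms of the input, and different groups refill their caches at staggered times.

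**Algorithm 1.** Divide the rows into groups $\gamma=0,\dots,G-1$, each of size at most $\lceil m/G\rceil$. Cut each row into $\lceil n/w\rceil$ pieces of length $w$, padding with zeros. Group $\gamma$ starts a block at every time $t_0\equiv\lfloor\gamma L/G\rfloor\pmod L$. In each block, do the following for each row of the group.

1. **Past samples.** At time $t_0$, fill $L$ accumulators with the contribution of the samples up to $x_{t_0}$ to the block's $L$ outputs. Treat later samples as zero and apply (1) to each piece, with $p=L$ and $q=w$. Here $\mathbf g$ is the reversed piece and $\mathbf f$ is the matching segment of samples. The vectors $\mathbf V\mathbf g$ are constants, and each $\mathbf V^{-1}\mathbf f$ is computed once for the group. Sum the products over the pieces before applying the outer transform.

2. **New samples.** Process the remaining $L-1$ times recursively. For a single time $t$, add the contribution of $x_t$ to accumulator $t$. For a longer interval, process its first half. Then use (1), with $\mathbf f$ consisting of entries of the row, to add the contribution of that half's samples to the accumulators of the second half. Then process the second half.

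3. **Output.** At each time, output the completed accumulator and discard it.

Each product of a matrix entry and a sample is accounted for exactly once, after the sample arrives and no later than its output is due. The algorithm is therefore correct.

[0016] **Proposition 1.** *The upper bounds of Theorem 1 hold for every $\mathbf A\in\mathbb R^{m\times n}$. When $m=n$, also $T_{\mathbf A}(S)=O(n^3/(S+n)+n\log^2n)$.*

*Proof.* The number $\mu(k)$ of essential multiplications used by item 2 on an interval of length $k$ satisfies $\mu(1)\le1$ and

$$\mu(k)\le\mu(\lceil k/2\rceil)+\mu(\lfloor k/2\rfloor)+k-1.$$

So item 2 takes at most $L\lceil\log_2L\rceil+1$ essential multiplications per row and block. It takes $O(L\log^2(2L))$ operations in all.

*The bound for every $S$.* Take $G=1$, $w=n$ and $L=\min\{n,1+\lfloor S/m\rfloor\}$. The memory is $m(L-1)\le S$. Item 1 takes $n+L-1$ products per row and block, so

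$$M_{\mathbf A}(S)\le mn/L+m(\log_2n+2).$$

Since $1+\lfloor S/m\rfloor\ge(2S+m)/(3m)$, we have $mn/L\le m+3m^2n/(2S+m)$, as required.

*The asymptotic bound.* After step $t$, a row of group $\gamma$ holds $(\lfloor\gamma L/G\rfloor-t-1)\bmod L$ accumulators. These $G$ numbers are the integer parts of $G$ points of $[0,L)$ spaced $L/G$ apart. The memory is thus at most

$$\lceil m/G\rceil\,(G+1)L/2. \tag{2}$$

Take $G=\lceil\sqrt{m/\log n}\,\rceil$. Let $L$ be the largest integer for which (2) is at most $S$, and put $w=\lceil\sqrt{nL}\,\rceil$. The hypotheses give

$$L\sim2S/m,\qquad L\log^2n=o(n),\qquad L=o(w),\qquad w\log n=o(n),\qquad G\log n=o(m).$$

In $L$ steps, item 1 forms $m\lceil n/w\rceil(L+w-1)\sim mn$ products, and sums them with at most as many additions. All other work amounts to

$$O(Gn\log n+mw\log n+mL\log^2n)=o(mn).$$

Dividing by $L$ gives both asymptotic upper bounds.

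*The case $m=n$.* Take $G=1$, $w=L=\min\{n,1+\lfloor S/n\rfloor\}$ and $J=\lceil n/L\rceil$. Carry out item 1 by the usual overlap-save method. Each piece is cyclically convolved with a segment of $2L$ samples, and consecutive segments are offset by $L$.

A block then requires $J$ forward and $n$ inverse Fourier transforms of length $2L$. For each of the $2L$ frequencies $\nu$, it also requires the product of a fixed complex $n\times J$ matrix $\widehat{\mathbf A}_\nu$ with a vector. Including item 2, the cost per step is $O(nJ+n\log^2n)$. ∎

### Computational complexity analysis

[0017] The first lower bound rests on the following observation. A small memory forces linear relations among the outputs. The coefficients of those relations must then carry much of the information in $\mathbf A$.

**Proposition 2 (Cost of limited memory).** *For every $\mathbf A$ with $D\ge1$,*

$$M_{\mathbf A}(S)\ge\frac{D^2}{2nS+D}.$$

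*Proof.* Fix a linear scheme with a finite number $M$ of essential multiplications per window, and fix $t\ge n$. Let $\mathbf z\in\mathbb R^S$ be the vector handed to step $t$. Put $\mathbb E_\ell=\mathbb F(K_t,\dots,K_{t+\ell-1})$. Composing the steps from $t$ onward gives

$$\mathbf y_{t+\ell-1}=\mathbf B_\ell\mathbf z+\mathbf C_\ell\mathbf x,$$

where $\mathbf B_\ell$ and $\mathbf C_\ell$ have entries in $\mathbb E_\ell$. Let $d_\ell$ be the increase in rank when the rows of $\mathbf B_\ell$ are appended to those of $\mathbf B_1,\dots,\mathbf B_{\ell-1}$. Then

$$d_1+d_2+\dots\le S. \tag{3}$$

Fix $\ell$, write $u=t+\ell-1$, and choose a set $R$ of $d_\ell$ rows of $\mathbf B_\ell$ that account for the increase. Each row $r\notin R$ is a combination of the rows in $R$ and the rows of the earlier matrices. The coefficients can be taken in $\mathbb E_\ell$, since all these rows are defined over that field. Eliminating $\mathbf z$ yields

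$$y_{u,r}=\sum_{r'\in R}\beta_{r'}\,y_{u,r'}+\sum_{j=1}^{\ell-1}\langle\boldsymbol\gamma_j,\mathbf y_{u-j}\rangle+\langle\mathbf c,\mathbf x\rangle,$$

with all coefficients in $\mathbb E_\ell$. This holds for every stream. Comparing coefficients of $x_{u-s}$ gives

$$h_{s,r}=\sum_{r'\in R}\beta_{r'}\,h_{s,r'}+\sum_{j=1}^{\ell-1}\langle\boldsymbol\gamma_j,\mathbf h_{s-j}\rangle+c_{u-s},\qquad0\le s<n.$$

By induction on $s$, every entry of $\mathbf A$ lies in the field generated over $\mathbb E_\ell$ by the $nd_\ell$ entries in the rows $R$. Hence

$$D\le nd_\ell+p_t+\dots+p_{t+\ell-1}. \tag{4}$$

Sum (4) over $\ell=1,\dots,L$ and use (3). Then average over $n\le t\le N-L$, and let $N\to\infty$ along a sequence that attains the $\liminf$. Each $p_u$ is counted at most $L(L+1)/2$ times, so

$$nS\ge LD-M\,\frac{L(L+1)}2\qquad\text{for every integer }L\ge0.$$

In particular $M>0$. Choose $L$ so that $D/M=L+\theta$ with $0\le\theta<1$. The right side becomes

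$$\frac{D^2}{2M}-\frac D2+\frac M2\,\theta(1-\theta)\ \ge\ \frac{D^2}{2M}-\frac D2.$$

Rearranging proves the claim. ∎

[0018] The second lower bound holds for any memory. The information in $\mathbf h_{\ell-1}$ must be used in every run of $\ell$ steps, and these requirements add up over $\ell$. The monotonicity (5) below is the analogue for transcendence degree of a standard entropy inequality; compare [Han78].

**Proposition 3 (Cost of zero delay).** *For every $\mathbf A$ and every $S$,*

$$M_{\mathbf A}(S)\ge\sum_{\ell=1}^n\frac{e_\ell}{\ell}.$$

*Proof.* Fix a linear scheme and a horizon $N\ge n$. Set $K_t=\varnothing$ for $t\notin[0,N)$. For a finite set $X$ of reals, write $\rho_s(X)=\operatorname{trdeg}(\mathbb F_s(X)/\mathbb F_s)$. Define

$$\Lambda_s(\ell)=\frac1\ell\sum_{t\in\mathbb Z}\rho_s(K_t\cup\dots\cup K_{t+\ell-1}).$$

For fixed $s$, let $U_j$ be the sum over $t$ of the transcendence degree of $K_t$ over $\mathbb F_s(K_{t-j},\dots,K_{t-1})$. The sequence $U_j$ is nonincreasing. By additivity in towers, $\Lambda_s(\ell)=(U_0+\dots+U_{\ell-1})/\ell$. Therefore

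$$\Lambda_s(\ell)\ge\Lambda_s(\ell+1). \tag{5}$$

Now let $\ell\le n$ and $0\le t\le N-\ell$, and feed the scheme a unit impulse at time $t$. The values handed to step $t$ are zero. Steps $t,\dots,t+\ell-1$ output $\mathbf h_0,\dots,\mathbf h_{\ell-1}$, so

$$\mathbb F_\ell\subseteq\mathbb F(K_t,\dots,K_{t+\ell-1}).$$

On each of these $N-\ell+1$ intervals we thus have $\rho_{\ell-1}=\rho_\ell+e_\ell$. On every other interval, $\rho_{\ell-1}\ge\rho_\ell$. Together with (5), this gives

$$\Lambda_{\ell-1}(\ell)\ge\Lambda_\ell(\ell+1)+(N-\ell+1)\frac{e_\ell}{\ell}.$$

Summing over $\ell$,

$$\sum_{t<N}p_t\ge\Lambda_0(1)\ge\sum_{\ell=1}^n(N-\ell+1)\frac{e_\ell}{\ell}.$$

Divide by $N$ and let $N\to\infty$. ∎

[0019] Two standard transformations carry these bounds over to other operation counts.

**Lemma 1.** *(a) A linear scheme with $T_+$ additions and subtractions per window yields a linear scheme with the same memory and at most $T_++m$ multiplications per window.*

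*(b) Suppose a scheme may also multiply and divide data, and uses $T_\times$ multiplications and divisions per window. It yields a linear scheme with the same memory and at most $2T_\times$ multiplications per window.*

*Proof.* (a) Discard values that are identically zero. Represent every other value as $v=\sigma_v\bar v$, with a nonzero constant $\sigma_v$, and compute only $\bar v$. Multiplying by a constant changes only $\sigma_v$. An addition or subtraction costs one multiplication, since $u\pm v=\sigma_u(\bar u\pm(\sigma_v/\sigma_u)\bar v)$. Each output costs one more.

(b) Choose a stream whose entries are algebraically independent over the countable field generated by the scheme's constants. No divisor vanishes there. Replace every value by its differential at this stream. Each product or quotient becomes a linear combination of two differentials. The outputs are linear, so they are unchanged. ∎

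By part (b), the lower bounds on multiplications hold for nonlinear straight-line programs, with the loss of a factor two.

[0020] **Proof of Theorem 1.** Here $e_\ell=m$ and $D=mn$. Propositions 2 and 3 give the lower bounds on $M_{\mathbf A}(S)$. Counting additions through Lemma 1(a),

$$T_{\mathbf A}(S)\ge\frac{2m^2n}{2S+m}-m.$$

In the stated range this is $(1-o(1))m^2n/S$. Proposition 1 gives the upper bounds. ∎

[0021] **Proof of Theorem 2.** Given $\mathbf h_0,\dots,\mathbf h_{\ell-2}$, the column $\mathbf h_{\ell-1}$ is uniform on the unit sphere of a subspace of dimension $n-\ell+1$. Some $n-\ell$ of its coordinates therefore have a joint density. The field $\mathbb F_{\ell-1}$ is countable, so these coordinates are almost surely algebraically independent over it.

Thus $e_\ell\ge n-\ell$ and $D\ge n(n-1)/2$. Propositions 2 and 3 give

$$T_{\mathbf A}(S)\ge M_{\mathbf A}(S)\ge\max\Big\{n(H_n-1),\ \frac{n(n-1)^2}{8S+2n-2}\Big\}.$$

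Proposition 1 supplies the matching upper bounds. ∎

### Approximate updates

[0022] Transcendence degree does not survive rounding, so Theorem 3 needs a different argument. Its upper bound uses tables of partial sums, an idea due to Lupanov [Lup56].

**Proof of Theorem 3(a).** Use the overlap-save scheme of Proposition 1, for which $nJ=O(n^3/S)$. We have

$$\lambda\asymp\min\{1,\ \log(1/\varepsilon)/\log n\},\qquad\lambda\ge1/\log n.$$

In particular $n\log^2n\le\lambda n^3/S$. If $\varepsilon\le1/n$, the exact scheme suffices.

Otherwise, round the real and imaginary parts of all entries of the matrices $\widehat{\mathbf A}_\nu$ to multiples of $\eta=\varepsilon/\sqrt J$, and keep the real part of each output. These entries are the unnormalized Fourier coefficients of the pieces. By Parseval's identity, each circulant changes by a matrix whose rows have squared norm at most $\eta^2/2$. Each sample lies in at most two segments. So each row of $\mathbf E_t$ has squared norm at most $J\eta^2=\varepsilon^2$, and the scheme is $\varepsilon$-accurate.

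Parseval's identity also shows that the $2LnJ$ entries have mean squared modulus $1/J$. After factoring out $\eta$, a block requires $8L$ products with real integer $n\times J$ matrices. Taken together, their entries have mean square $O(\varepsilon^{-2})$. Encode each integer $k$ by a prefix code of length $O(\log(2+|k|))$. By concavity, the total code length is $O(LnJ\log(1/\varepsilon))$.

Cut each row greedily into runs of code length at most $b=\frac12\log_2n$. An entry longer than $b$ forms a run by itself. Two consecutive runs have total length more than $b$, so the number of runs is

$$O\big(Ln+LnJ\log(1/\varepsilon)/\log n\big).$$

For each matrix–vector product and each starting column, tabulate the inner products of the vector with all possible runs of code length at most $b$. There are at most $2\sqrt n$ such runs, and each inner product follows from a shorter one in two operations. The tables cost $O(LJ\sqrt n)$ per block. After that, each run costs $O(1)$.

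Dividing by $L$ and adding the remaining $O(n\log^2n)$ operations gives $O(\lambda n^3/S)$ per step. ∎

[0023] The lower bound needs a small-ball estimate.

**Lemma 2.** *Let $\mathbf A$ be Haar-random orthogonal, $n\ge20$ and $0<r\le1/8$. For every fixed matrix $\mathbf W$,*

$$\mathrm P\big(\|\mathbf A-\mathbf W\|_F\le r\sqrt n\big)\le r^{n^2/16}.$$

*Proof.* On this event, at most $n/4$ columns of $\mathbf A$ are farther than $2r$ from the corresponding columns of $\mathbf W$. So at least $n/4$ of the columns $\mathbf h_s$ with $s<n/2$ are within $2r$.

Given its predecessors, such a column is uniform on the unit sphere of a subspace of dimension $d\ge(n+1)/2$. A ball of radius $2r$ contains at most a fraction $(2r)^{d-1}$ of that sphere, because surface area is monotone on convex bodies. A union bound over sets of columns bounds the probability by $2^n(2r)^{n(n-1)/8}$.

Finally, $2\le r^{-1/3}$, and $n(n-1)/12-n/3\ge n^2/16$ for $n\ge20$. ∎

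[0024] **Proof of Theorem 3(b).** Put $L=\lceil192S/n\rceil$ and $p=\lfloor c_0\lambda n^2\rfloor$, where $c_0>0$ is a small absolute constant. For large $n$, we have $L\le n$ and $S\le nL\le p\le n^2$.

Call $\mathbf A$ *easy* if some $\varepsilon$-accurate linear scheme with memory $S$ uses at most $p$ operations in steps $t,\dots,t+L-1$, for some $t\ge n$. If $\mathbf A$ is not easy, every such scheme costs at least $p/L=\Omega(\lambda n^3/S)$ per window. It remains to bound the probability that $\mathbf A$ is easy.

*Step 1: isolate one copy of the matrix.* Suppose that $\mathbf A$ is easy. The squared coefficient errors in these $L$ steps sum to at most $L\varepsilon^2n$. Hence some residue class of sample positions modulo $L$ carries squared error at most $\varepsilon^2n$.

Keep the samples of that class in $[t-n+1,\,t+L-1]$ and set all others to zero. The number kept is $J\le3n/L$, so $SJ\le n^2/64$.

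Let $\mathbf X\in\mathbb R^{nL\times J}$ map the kept samples to the $L$ exact outputs. For each $s$, exactly one $j\in[0,L)$ puts $t+j-s$ in the chosen class. So $\mathbf X$ contains each column $\mathbf h_s$ exactly once and is zero elsewhere. The map $\mathbf A\mapsto\mathbf X$ is thus one of $L$ fixed linear isometric embeddings.

The scheme computes $\mathbf B\mathbf Z+\mathbf C$ in place of $\mathbf X$. Here $\mathbf Z$ maps the kept samples to the $S$ values handed to step $t$, while $\mathbf B$ and $\mathbf C$ depend only on the $L$ steps. Let $\mathbf Q$ be the orthogonal projector onto the orthogonal complement of the range of $\mathbf B$. Then

$$\|\mathbf Q\mathbf X-\mathbf Q\mathbf C\|_F\le\varepsilon\sqrt n,\qquad\|\mathbf Q\mathbf C\|_F\le2\sqrt n. \tag{6}$$

The matrix $\mathbf Z$, which may have been expensive to compute, no longer appears.

*Step 2: count the pairs $(\mathbf Q,\mathbf Q\mathbf C)$.* A *shape* specifies:

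- the embedding;
- the types and operands of the operations;
- the values that serve as outputs;
- a set of columns $\mathbf B_*$ of $\mathbf B$ that forms a basis of its range.

There are $n^{O(p)}$ shapes. For a fixed shape, the entries of $\mathbf B$ and $\mathbf C$ are polynomials of degree at most $p$ in at most $p$ constants. Moreover,

$$\mathbf Q=\mathbf I-\mathbf B_*(\mathbf B_*^{\mathsf T}\mathbf B_*)^{-1}\mathbf B_*^{\mathsf T}.$$

So the entries of $\mathbf Q$ and $\mathbf Q\mathbf C$ are rational functions of degree $n^{O(1)}$, with the positive denominator $\det(\mathbf B_*^{\mathsf T}\mathbf B_*)$.

Compare each entry with every multiple of $\delta=\varepsilon/(2n^2)$ in $[-3\sqrt n,3\sqrt n]$. These are $n^{O(1)}/\varepsilon$ polynomial sign tests. By [0014], the pairs arising in (6) fall into at most

$$(n/\varepsilon)^{O(p)}\le\varepsilon^{-n^2/128} \tag{7}$$

classes, within each of which corresponding entries differ by at most $\delta$. The inequality in (7) holds for small $c_0$, because $p\log(n/\varepsilon)\le c_0n^2\log(1/\varepsilon)$.

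Fix a representative $(\mathbf Q_0,\mathbf Q_0\mathbf C_0)$ of each class, independently of $\mathbf A$. The projectors have order $nL\le n^2$, and $\mathbf Q\mathbf C$ has at most $3n^2$ entries. So (6) implies, for the representative of its class,

$$\|\mathbf Q_0\mathbf X-\mathbf Q_0\mathbf C_0\|_F\le\varepsilon\sqrt n+n^2\delta\sqrt n+\sqrt3\,n\delta\le2\varepsilon\sqrt n. \tag{8}$$

*Step 3: bound the probability of each class.* The matrix $(\mathbf I-\mathbf Q_0)\mathbf X$ has Frobenius norm at most $\sqrt n$. It lies in a fixed space of dimension at most $SJ\le n^2/64$. The ball of radius $\sqrt n$ in that space has an $\varepsilon\sqrt n$-net of size at most $(3/\varepsilon)^{n^2/64}$.

Thus (8) places $\mathbf X$ within $3\varepsilon\sqrt n$ of one of that many fixed matrices. Project these matrices onto the image of the embedding and apply Lemma 2 with $r=3\varepsilon$. The probability of (8) is at most

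$$(3/\varepsilon)^{n^2/64}(3\varepsilon)^{n^2/16}=(243\,\varepsilon^3)^{n^2/64}\le\varepsilon^{n^2/64}.$$

Multiplying by (7) shows that $\mathbf A$ is easy with probability at most $\varepsilon^{n^2/128}$. ∎

### Summary and scope

[0025] The table lists the optimal number of operations per window for a Haar-random orthonormal basis, among linear schemes. The exact bounds hold almost surely, and the approximate ones with high probability.

| Memory $S$ | Exact | Fixed $\varepsilon\le1/24$ |
|---|---|---|
| $n$ | $\Theta(n^2)$ | $\Theta(n^2/\log n)$ |
| $n^{3/2}$ | $\Theta(n^{3/2})$ | $\Theta(n^{3/2}/\log n)$ |
| $n^2/\log^3n$ | $\Theta(n\log^3n)$ | $\Theta(n\log^2n)$ |

[0026] The lower bounds concern generic or random matrices, and do not apply to structured ones such as the Fourier basis. They also assume that the program does not branch on the data, for example to skip zero samples. Without branching, sparsity in time does not help an exact linear scheme, since one that is correct on single impulses is correct on all streams.

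Two quantities are not determined here. One is the total operation count when $S$ exceeds order $mn/\log^2n$. The other is the leading constant for orthonormal bases. For $n\ll S\ll n^2/\log^2n$, the proofs place $T_{\mathbf A}(S)\,S/n^3$ between $1/4-o(1)$ and $1+o(1)$.
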